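# Provenance in Ontology-based Data Access without Idempotency

Claude

*Autonomous unpublished manuscript*

## Abstract

In ontology-based data access (OBDA) with provenance, a polynomial records how a query follows from the data, the mappings, and a DL-Lite$_R$ ontology. Calvanese et al. (2019) stated that entailment of such annotated queries is NP-complete. They also asked whether the provenance of a query can be finitely represented when the semiring is not idempotent. We study both problems under their semantics.

*(i)* For polynomials without repeated monomials, we prove NP-completeness even with exponents in binary. With repeated monomials the NP bound is false: entailment is coNExpTime-complete for polynomials in expanded form, and ExpSpace-complete with numbers in binary. The last bound holds already for one fixed instance and one fixed query. It follows from an exact characterization of what a fixed instance and query can express through polynomials $k\,m_0m_1^n$.

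*(ii)* For satisfiable instances, the set of monomials in the provenance has a computable regular expression. In contrast, already for a query with one atom, it is undecidable whether some coefficient exceeds one, and the provenance need not be an algebraic, or even D-finite, power series.

## 1 Introduction

In OBDA, a database is queried through an ontology, to which it is linked by mappings. To explain the answers, Calvanese et al. [2019] brought the provenance semirings of Green et al. [2007] to this setting. Tuples, mappings, and axioms carry labels, which are multiplied along derivations. A query is entailed with a polynomial if every model has enough matches to account for all its monomials, counted with multiplicity.

**Example 1.** A relation $\mathsf{Staff}$ contains $\mathsf{Ann}$ and $\mathsf{Bob}$, both labelled with their source $e$. A mapping labelled $r$ makes them instances of $\mathsf{Emp}$. The ontology is
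$$(\mathsf{Emp}\sqsubseteq\exists\mathsf{worksFor},v),\quad(\exists\mathsf{worksFor}^-\sqsubseteq\mathsf{Unit},w),$$
$$(\mathsf{Unit}\sqsubseteq\exists\mathsf{partOf},x),\quad(\exists\mathsf{partOf}^-\sqsubseteq\mathsf{Unit},y).$$
The query "there is a unit" is entailed with $ervw(xy)^n$ for every $n\ge0$. Each of these monomials has two derivations. Its coefficient is nevertheless one, because Ann and Bob may work for the same unit. ◁

The main theorem of Calvanese et al. [2019, Theorem 3] states that annotated query entailment is NP-complete. They also compute the provenance of a query for idempotent semirings, and leave open whether it has a finite representation, suitable for numerical use, in general. The later complexity results that we know of concern richer logics, over semirings in which exponents are dropped [Bourgaux et al., 2020; Peñaloza, 2021; Bourgaux et al., 2026].

We keep both exponents and coefficients, and determine the combined complexity of entailment.

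| Polynomial | Expanded form | Numbers in binary |
|---|---|---|
| distinct monomials | NP-complete | NP-complete |
| arbitrary | coNExpTime-complete | ExpSpace-complete |

The upper left entry is the part of the earlier theorem that remains valid. The upper right entry extends it to derivations of exponential length. The second row corrects it, with no complexity-theoretic assumption. ExpSpace-hardness holds even if the ontology, mappings, data, and query are all fixed and the only coefficient is three.

We then turn to the open question. The monomials in the provenance are always described by a regular expression. However, no computable representation allows one to decide whether a coefficient two occurs, or whether the numerical value of the provenance exceeds a given rational number. Proofs are in the appendix.

## 2 Basic Definitions

We follow Calvanese et al. [2019]. A *monomial* is a non-empty commutative product of provenance variables, and $1$ is the empty product. We identify a monomial with its vector of exponents. A *polynomial* is a non-empty finite sum of monomials, and $km$ is the sum of $k$ copies of $m$. Neither operation is idempotent.

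**Annotated OBDA.** A *role* is a role name $R$ or its inverse $R^-$. A *basic concept* is a concept name or $\exists S$ for a role $S$. An *ontology* $\mathcal O$ is a finite set of *positive* inclusions $(B\sqsubseteq C,\lambda)$, $(S\sqsubseteq T,\lambda)$ and *negative* inclusions $(B\sqsubseteq\neg C,\lambda)$, $(S\sqsubseteq\neg T,\lambda)$. Here $B,C$ are basic concepts, $S,T$ are roles, and $\lambda$ is a monomial.

An *instance* $\mathcal K$ consists of an ontology, a database, and GAV mapping rules with conjunctive bodies. Tuples and rules are annotated with variables, not necessarily distinct. Each match of a rule body yields an *assertion* $(A(a),\mu)$ or $(R(a,b),\mu)$, where $\mu$ is the product of the annotation of the rule and the annotations read by its body. We write $\mathcal A$ for the set of assertions. In our lower bounds we list the assertions directly. They are all annotated with $u^2$, and arise by copying a tuple labelled $u$ through a rule labelled $u$.

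An *interpretation* $\mathcal I$ has a domain, an element $a^{\mathcal I}$ for each individual $a$, and a set of *facts* $A(d,\mu)$ and $R(d,e,\mu)$ with $\mu$ a monomial. We identify $R^-(e,d,\mu)$ with $R(d,e,\mu)$. We say that $\exists S(d,\mu)$ holds if $S(d,e,\mu)$ holds for some $e$. Then $\mathcal I$ satisfies

- an assertion, if it contains the corresponding fact;
- $(B\sqsubseteq C,\lambda)$, if $B(d,\mu)$ always implies $C(d,\mu\lambda)$;
- $(B\sqsubseteq\neg C,\lambda)$, if $B(d,\mu)$ and $C(d,\mu\lambda)$ never hold together.

Role inclusions are treated in the same way. A *model* of $\mathcal K$ satisfies $\mathcal O$ and $\mathcal A$. A pair that violates a negative inclusion is a *clash*; note that clashes depend on the annotations. All our results hold with and without the unique name assumption (UNA).

**Annotated Queries.** A *Boolean conjunctive query* (BCQ) $q$ is an existentially quantified conjunction of atoms $A(t_1,t)$ and $R(t_1,t_2,t)$. The $t_i$ are individuals or *object variables*, and $t$ is a monomial or an *annotation variable*. The query is *standard* if each $t$ is a variable that occurs only once.

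The *monomial of a match* is the product, over all atoms, of the values of their last arguments. An *$m$-match* is a match with monomial $m$. We write $\mathcal K\models(q,p)$ if, for each monomial $m$ occurring $k$ times in $p$, every model of $\mathcal K$ has at least $k$ $m$-matches of $q$. Thus $m+m$ differs from $m$, as in the discussion following Theorem 1 of Calvanese et al. [2019].

**Reasoning Problems.** *Query entailment* asks whether $\mathcal K\models(q,p)$. In the *expanded encoding*, all sums and products are written out. In the *binary encoding*, coefficients and exponents are written in binary.

For satisfiable $\mathcal K$, let $\mathrm{coef}(m)$ be the least number of $m$-matches of $q$ in a model. The *provenance of $q$* is the power series $\sum_m\mathrm{coef}(m)\,m$. The entailed polynomials are exactly its non-empty finite parts.

**Sets of Monomials.** An *automaton* is a finite automaton whose transitions are labelled with monomials or $1$. It defines the set of products along its accepting paths. We use three known facts.

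- **(F1)** An existential Presburger formula for the set defined by an automaton is computable in polynomial time. This follows from the formula of Verma et al. [2005] for the number of uses of each transition.
- **(F2)** Consider $r$ linear equations in $t$ unknowns, with integer constants of absolute value at most $\alpha$. If they have a solution over $\mathbb N$, they have one with entries at most $t(r\alpha)^{2r+1}$ [Papadimitriou, 1981]. In particular, existential Presburger arithmetic is in NP.
- **(F3)** The Presburger-definable sets are, effectively, the finite unions of sets $m_0m_1^*\cdots m_j^*$, where $m^*=\{1,m,m^2,\dots\}$ [Ginsburg and Spanier, 1966]. Hence they are defined by automata.

If an automaton defines $L$ and $1\notin L$, then $(P\sqsubseteq P',L)$ abbreviates the following inclusions. Eliminate the transitions labelled $1$. Arrange for one initial state $P$ without incoming transitions and one final state $P'$ without outgoing ones. Use fresh concept or role names for the other states, and turn each transition into an inclusion. From a $P$-fact with monomial $\mu$, these inclusions derive exactly the $P'$-facts with monomials in $\mu L$.

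## 3 Provenance Annotated Query Entailment

The NP procedure of Calvanese et al. [2019] gives every tuple, mapping, and axiom a fresh label. It decides entailment of a polynomial with distinct monomials, and then restores the old labels. The last step, taken in the proof of their Lemma 1, is unsound. In Example 1, relabelling the tuples makes $e_1rvw+e_2rvw$ entailed, whereas $2\,ervw$ is not entailed by the original instance.

We therefore proceed in three parts. We first treat distinct monomials, then give an algorithm for arbitrary coefficients, and finally prove matching lower bounds.

**Part 1: Distinct Monomials.** The *inclusion graph* of $\mathcal O$ has the basic concepts and roles as nodes. A positive inclusion $(B\sqsubseteq C,\lambda)$ gives an edge $B\to C$ labelled $\lambda$. A positive inclusion $(S\sqsubseteq T,\lambda)$ gives the edges
$$S\to T,\qquad S^-\to T^-,\qquad\exists S\to\exists T,\qquad\exists S^-\to\exists T^-,$$
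all labelled $\lambda$. Let $L(E,F)$ be the set of products along paths from $E$ to $F$. Only the empty path has product $1$.

Let $G$ be a set of facts. A *seed* of $d$ in $G$ is a pair $(B,\mu)$ such that $B(d,\mu)$ holds in $G$. The *closure* $\mathrm{cl}(G)$ consists of

- all $C(d,\nu)$ with $\nu\in\mu L(B,C)$ for a seed $(B,\mu)$ of $d$, and
- all $T(d,e,\nu)$ with $\nu\in\mu L(S,T)$ for a fact $S(d,e,\mu)\in G$.

It is the union of the closures of the single facts of $G$.

We use an annotated version of the canonical model of Calvanese et al. [2007]. Its elements are the individuals and a forest of *nulls* below them. The *birth seeds* of an individual are its seeds in $\mathcal A$. Suppose that $d$ has a birth seed $(B,\mu)$ and $\nu\in\mu L(B,\exists S)\setminus\{\mu\}$. Then $d$ has a child $e$ with *label* $(S,\nu)$, one child per label. The only birth seed of $e$ is $(\exists S^-,\nu)$, and its *generator* is the fact $S(d,e,\nu)$.

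Let $G_\infty$ consist of $\mathcal A$ and all generators. The *canonical interpretation* $\mathcal C$ has the facts of $\mathrm{cl}(G_\infty)$.

**Lemma 1.** *Every image of $\mathcal C$ under a map on its elements satisfies the assertions and positive inclusions. Moreover, $\mathcal C$ has a homomorphism into every model of $\mathcal K$ that preserves individuals and monomials. Hence $\mathcal K$ is satisfiable iff $\mathcal C$ has no clash, and $\mathcal K\models(q,m)$ iff $\mathcal C$ has a clash or an $m$-match of $q$.*

Degrees increase strictly along the branches of $\mathcal C$, so $\mathrm{coef}(m)$ is finite. With binary exponents, a match may lie exponentially deep. We describe it by arithmetic instead of guessing its derivation.

**Lemma 2.** *A nondeterministic polynomial-time procedure, given $\mathcal K$ and $q$, outputs existential Presburger formulas whose solution sets together form the set of monomials of matches of $q$ in $\mathcal C$. Deciding whether $\mathcal C$ has a clash is in NP. Both claims hold in the binary encoding.*

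**Theorem 1.** *Query entailment for polynomials with pairwise distinct monomials is NP-complete in both encodings.*

**Part 2: Countermodels.** To minimize the number of matches, a model may have to identify elements of $\mathcal C$. We adapt the interleaving construction for counting queries [Kostylev and Reutter, 2015; Bienvenu et al., 2020].

Fix $\mathcal K$, $q$, and $km$. Let $s=|\mathcal K|+|q|$ and $D=\deg m$. A null is *shallow* if the monomial in its label has degree at most $D$, and *deep* otherwise. Let $G$ consist of $\mathcal A$ and the generators of the shallow nulls.

A *colouring* $\chi$ assigns colours from $\{1,\dots,ks\}$ to all individuals of $\mathcal K$ and $q$, and to some shallow nulls. Under the UNA it must be injective on individuals. We obtain $G_\chi$ and $\mathcal C_\chi$ by replacing each coloured element with its colour.

**Lemma 3.** *Let $\mathcal K$ be satisfiable. Then $\mathcal K\not\models(q,km)$ iff there are a colouring $\chi$ and a set $\Pi$ of fewer than $k$ assignments of colours and monomials to the variables of $q$, such that $\mathrm{cl}(G_\chi)$ has no clash and all its $m$-matches belong to $\Pi$.*

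The set $G$ can be doubly exponential, but an alternating Turing machine can check the condition one branch at a time. Throughout, universal moves have two outcomes.

**Lemma 4.** *An alternating machine decides $\mathcal K\not\models(q,km)$ in time $(k(D+1))^{\mathrm{poly}(s)}$, apart from reading its input, with at most $D\cdot\mathrm{poly}(s)$ universal moves on each computation path.*

**Part 3: Lower Bounds.** A bound on the number of matches can force anonymous witnesses to coincide with named individuals. This idea is due to Kostylev and Reutter [2015]. With provenance, one existential restriction then stores a separate bit for *each monomial*. Cyclic axioms thus give a single element a whole table of bits, indexed by exponent vectors. The product of annotations lets a fixed query compare these indices.

A *test* is a pair $(q',L)$, where $q'$ is a standard BCQ without individuals and $L$ is given by an automaton. An interpretation *fails* the test *at $m$* if it has a $\mu$-match of $q'$ with $m\in\mu L$.

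**Lemma 5.** *Let $\mathcal K$ be an instance without negative inclusions, $\mathcal V$ a finite set of role names, and $a_0,a_1$ two individuals. Let finitely many tests be given, and let $Y\ni u$ be a finite set containing the provenance variables of $\mathcal K$ and of the tests. One can construct in polynomial time an instance $\mathcal K'$ without negative inclusions, a standard BCQ $q$, and a monomial $m_*$ with the following property.*

*For every monomial $m$ over $Y$ divisible by $u^4$, we have $\mathcal K'\not\models(q,3\,m_*m)$ iff $\mathcal K$ has a model $\mathcal I$ such that*

- *(a) $\mathcal I$ fails no test at $m$;*
- *(b) $a_0^{\mathcal I}\ne a_1^{\mathcal I}$;*
- *(c) if $V(d,e,\mu)$ holds, $V\in\mathcal V$, and $u\mu$ divides $m$, then $e\in\{a_0^{\mathcal I},a_1^{\mathcal I}\}$.*

The construction does not depend on $m$. This gives the exact power of a fixed instance and query.

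**Theorem 2.** *For $X\subseteq\mathbb N$, the following are equivalent.*

1. *There are an instance $\mathcal K$, a BCQ $q$, a number $k\ge1$, and monomials $m_0,m_1$ such that $X=\{n:\mathcal K\not\models(q,k\,m_0m_1^n)\}$.*
2. *The same holds with $k=3$, a standard $q$, and no negative inclusions.*
3. *The language $\{1^n:n\in X\}$ is accepted by an alternating polynomial-time machine with $O(n)$ universal moves on each computation path.*

In particular, every set whose unary encoding is in NP arises in this way. We can now complete the classification.

**Theorem 3.** *Query entailment is coNExpTime-complete in the expanded encoding and ExpSpace-complete in the binary encoding. Both lower bounds hold for standard queries, polynomials of the form $3m$, and instances without negative inclusions. The second holds for one fixed instance and one fixed query.*

Hence entailment is not in NP in either encoding. Indeed, $\mathrm{coNExpTime}\subseteq\mathrm{NP}\subseteq\mathrm{ExpTime}$ would give $\mathrm{NExpTime}=\mathrm{coNExpTime}\subseteq\mathrm{NP}$. This contradicts the nondeterministic time hierarchy theorem.

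## 4 Computing the Provenance of a Query

If addition is idempotent, only the set of monomials in the provenance matters. This set has a finite description with no assumption on multiplication.

**Theorem 4.** *Given a satisfiable instance $\mathcal K$ and a BCQ $q$, one can compute a finite union of expressions $m_0m_1^*\cdots m_j^*$ that denotes $\{m:\mathcal K\models(q,m)\}$.*

In Example 1 this expression is $ervw(xy)^*$. Theorem 4 is the OBDA counterpart of the regular expressions for Datalog provenance of Luttenberger and Schlund [2014].

One might hope for a similar description of the monomials with coefficient at least two. We show that none exists in general, even for the query
$$q_R=\exists\xi z.\,R(a,\xi,z).$$

A *guarded automaton* has finitely many states and counters, the latter initially zero. Each transition increments one counter and carries a Presburger formula, its *guard*, which the counters must satisfy after the increment. There is an initial state without incoming transitions and a different final state without outgoing ones. A *run* is a path from the initial state that satisfies all its guards. It is *accepting* if it ends in the final state.

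**Lemma 6.** *Given a guarded automaton with $d$ counters, let $X$ be the set of lengths of its accepting runs, and let $b_n=u^2(uwx_1\cdots x_d)^n$. One can construct a satisfiable instance for which the provenance of $q_R$ is*
$$\sum_{n\ge1}b_n+\sum_{n\in X}b_n .$$

A power series is *D-finite* if, in each variable, it satisfies a non-trivial linear differential equation with polynomial coefficients. D-finite series are closed under sums and include all rational and all algebraic series [Lipshitz, 1989].

**Theorem 5.** *Consider satisfiable instances for which the provenance of $q_R$ has all coefficients at most two. Call its value the sum obtained by substituting $1/2$ for every variable.*

1. *It is undecidable whether the provenance has a coefficient two.*
2. *It is undecidable whether its value exceeds a given rational number.*
3. *For one such instance, the provenance is not D-finite and its value is transcendental.*

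Each single coefficient is computable by Theorem 3. Yet no representation computable from the instance makes the questions in Points 1 and 2 decidable.

## 5 Conclusions and Discussion

We determined the complexity of provenance annotated query entailment in DL-Lite$_R$ without idempotency. Exponents alone preserve the NP bound and admit a finite representation. Together with coefficients, they allow a fixed instance to simulate alternating computations.

The closest techniques come from counting queries without annotations. Kostylev and Reutter [2015] proved coNExpTime-hardness for DL-Lite$_R$ by a tiling reduction. Bienvenu et al. [2020] proved coNExpTime-completeness for ontologies of finite depth, and Bienvenu et al. [2022] proved 2ExpTime-completeness in general. The profiles in our proof of Lemma 4 resemble the patterns of the latter work. In these lower bounds the ontology and query grow with the input; when both are fixed, the counting problem is in coNP. In Theorem 2 only an exponent varies.

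There is also a contrast with Datalog, whose provenance solves a finite system of polynomial equations [Green et al., 2007]. It has a regular expression whenever coefficients are truncated at a fixed number [Luttenberger and Schlund, 2011]. In OBDA this fails for truncation at two, because coefficients are minima over models rather than numbers of derivations.

Two questions remain open. We have not determined the complexity of entailment when all coefficients are at most two. Also, our lower bounds use the same variable on several axioms, so they do not cover instances with pairwise distinct labels.

## A Proofs for Section 3

### Proof of Lemma 1

A seed of $d$ in $G_\infty$ is a birth seed or comes from the generator of a child. In the second case it is obtained from a birth seed along a path. Hence
$$C(d,\nu)\in\mathrm{cl}(G_\infty)\iff\nu\in\mu L(B,C)\text{ for a birth seed }(B,\mu)\text{ of }d.\tag{1}$$

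We check that $\exists T(d,\nu)$ holds in $\mathcal C$ iff it belongs to $\mathrm{cl}(G_\infty)$. The forward direction follows from $L(S,T)\subseteq L(\exists S,\exists T)$. For the converse, apply (1). If $\nu\ne\mu$, the child labelled $(T,\nu)$ is a witness. If $\nu=\mu$, the path is empty, and the fact that gives the birth seed supplies a witness.

So $\mathcal C$ and $\mathrm{cl}(G_\infty)$ agree on all basic concepts and roles. The closure is closed under the edges of the inclusion graph, so $\mathcal C$ satisfies the positive inclusions. It also contains $\mathcal A$. Both properties pass to images, because each inclusion has a single premise.

Given a model $\mathcal I$, set $h(a)=a^{\mathcal I}$ and continue down the forest. Suppose that the birth seeds of $d$ hold at $h(d)$, and let $e$ be a child labelled $(S,\nu)$. Then $\exists S(h(d),\nu)$ holds, and we choose a witness as $h(e)$. The map $h$ preserves $G_\infty$, and therefore its closure. The remaining claims follow because homomorphisms preserve clashes and $m$-matches. □

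### Proof of Lemma 2

The elements used by a match in $\mathcal C$ form, under the parent relation, a forest with at most $|q|$ nodes. The procedure guesses such a forest. Each node is either an individual, which must be a root, or an unspecified null $e$ with a role $S_e$. It also guesses a map from the object variables and individuals of $q$ to the nodes that fixes individuals.

The formula has a vector of unknowns for each annotation variable. It also has a vector $\mu_e$ for each null $e$, whose intended label is $(S_e,\mu_e)$. It states the following.

1. If $e$ has parent $d$ in the forest, then $\mu_e\in\mu L(B,\exists S_e)\setminus\{\mu\}$ for a birth seed $(B,\mu)$ of $d$.
2. If the null $e$ is a root, then $(S_e,\mu_e)$ is the label of some null of $\mathcal C$.
3. Each concept atom holds according to (1). Each role atom $R(d,e,\nu)$ has $\nu\in\mu L(S,R)$ for an assertion or a generator $S(d,e,\mu)$ within the forest.
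4. The product of the last arguments of the atoms is $m$.

The required seeds and assertions are guessed. An assertion is guessed together with the rule and tuples that produce it.

For Condition 2, take two copies of the inclusion graph, and direct the edges of both copies into the second. Add a transition labelled $1$ from each $\exists S$ in the second copy to $\exists S^-$ in the first. The labels of nulls are exactly the pairs $(S,\mu\lambda)$, where $(B,\mu)$ is a birth seed of an individual and $\lambda$ is the product along a path from $B$ in the first copy to $\exists S$ in the second.

By (F1), all conditions have existential formulas of polynomial size. Every match yields a solution for some guess. Conversely, a solution lets us map the forest into $\mathcal C$ from the roots down, which yields an $m$-match.

For clashes, guess a negative inclusion with annotation $\lambda$. Describe its clash by two atoms with annotation variables $z,z'$, using fresh object variables for existential restrictions. Replace Condition 4 by $z'=z\lambda$ and apply (F2). □

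### Proof of Theorem 1

By Lemma 1, a sum of distinct monomials $m_i$ is entailed iff $\mathcal C$ has a clash or has an $m_i$-match for every $i$. This is in NP by Lemma 2 and (F2).

For hardness, reduce from evaluating a conjunctive query with $r$ atoms over a graph. Use an empty ontology, annotate each edge with $u^2$, make the query standard, and ask for the monomial $u^{2r}$. □

### Proof of Lemma 3

We first compare $\mathcal C_\chi$ with its subset $\mathrm{cl}(G_\chi)$, which is the image of $\mathrm{cl}(G)$. Every fact of $\mathcal C$ that involves a deep null has degree greater than $D$. Every fact or basic concept membership of $\mathcal C$ that involves no deep null belongs to $\mathrm{cl}(G)$. For concepts this follows from (1), and a role fact is derived from an assertion or the generator of one of its ends. So $\mathcal C_\chi$ and $\mathrm{cl}(G_\chi)$ have the same $m$-matches, and the same clashes not involving deep nulls.

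No clash of $\mathcal C_\chi$ involves a deep null $e$. Indeed, $e$ is its own only preimage, and among its neighbours in $\mathcal C$ at most the parent is coloured. Such a clash would therefore lift to $\mathcal C$, contradicting satisfiability.

If $\chi$ and $\Pi$ exist, then by Lemma 1 and these observations, $\mathcal C_\chi$ is a model with fewer than $k$ $m$-matches.

Conversely, let $\mathcal I$ be such a model, and let $h:\mathcal C\to\mathcal I$ be a homomorphism. Let $\Delta^*$ consist of the values of the individuals of $\mathcal K$ and $q$, and the elements used by $m$-matches in $\mathcal I$. Since $|\Delta^*|\le ks$, we may regard its members as colours. Give the colour $h(d)$ to each such individual $d$ and to each shallow null $d$ with $h(d)\in\Delta^*$.

Then $h$ induces a homomorphism $g:\mathcal C_\chi\to\mathcal I$ that fixes the colours. So $\mathcal C_\chi$ has no clash. Let $\pi$ be an $m$-match in $\mathcal C_\chi$. It uses no deep null. Since $g\circ\pi$ is an $m$-match in $\mathcal I$, it uses no uncoloured shallow null either. Hence $\pi=g\circ\pi$. So $\mathcal C_\chi$ has fewer than $k$ $m$-matches, all within the colours, and we take them as $\Pi$. □

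### Proof of Lemma 4

Put $N=k(D+1)$. The machine computes $\mathcal A$ and tests satisfiability in time $2^{\mathrm{poly}(s)}$, using Lemma 2. It rejects if $\mathcal K$ is unsatisfiable. It remains to check the condition of Lemma 3. There, $\Pi$ need only use monomials of degree at most $D$ over the variables of $\mathcal K$.

*Pieces and profiles.* Let $\ell$ be the maximum of $2$ and the number of atoms of $q$. A *piece* is a subset of $G_\chi$ with at most $\ell$ facts. It is *bad* if its closure has a clash or an $m$-match outside $\Pi$. Since closures are taken fact by fact, the condition of Lemma 3 says that no piece is bad. Badness is invariant under renaming uncoloured elements.

For a shallow null $e$, let $G^e$ consist of the generators of $e$ and of its shallow descendants. The *profile* of $e$ is the set of pieces contained in $G^e_\chi$, up to renaming uncoloured elements. The parent of $e$, if uncoloured, keeps a reserved name.

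The sets $G^{e'}_\chi$ for different children $e'$ of $e$ share no elements except colours and $e$. They share no other elements with the generator of $e$ either. So the profile of $e$ is determined by its label, by how $e$ and its parent are coloured, and by the profiles of its children. To compute it, choose at most $\ell$ children and a piece from each. Rename their non-reserved uncoloured elements apart, optionally add the generator of $e$, and keep the unions with at most $\ell$ facts.

In the same way, all pieces of $G_\chi$ are determined by $\mathcal A$, the colours of the individuals, and the profiles of their children.

*The machine.*

1. Guess $\Pi$ and the colours of the individuals. For each shallow child of an individual, guess a colour (or none) and a profile. Reject if a resulting piece is bad.
2. Universally choose one of these children, $e$. Accept if there is none.
3. For each shallow child of $e$, guess a colour (or none) and a profile. Reject unless these yield the profile claimed for $e$. Continue at Step 2 with the children of $e$.

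By induction from the leaves, Step 3 accepts iff the proper shallow descendants of $e$ can be coloured so that $e$ has the claimed profile. So the machine is correct.

*Time.* Shallow nulls have at most $2s(D+1)^s$ labels and depth at most $D$. Up to renaming there are $N^{\mathrm{poly}(s)}$ pieces, so a profile is computed in time $N^{\mathrm{poly}(s)}$.

Listing children and testing badness need $N^{\mathrm{poly}(s)}$ tests of the forms
$$\nu\in\mu L(E,F)\qquad\text{and}\qquad\lambda\mu L(E,F)\cap\mu'L(E',F')\ne\emptyset.$$
By (F1), each is a disjunction of $2^{\mathrm{poly}(s)}$ linear systems. These have $\mathrm{poly}(s)$ equations and unknowns, and constants at most $N^{\mathrm{poly}(s)}$. By (F2), exhaustive search solves them in time $N^{\mathrm{poly}(s)}$.

*Universal moves.* In Step 2, a child is named by a birth seed and a path in the inclusion graph. Choosing the seed costs $\mathrm{poly}(s)$ moves at the top level, and none below it. The path is chosen edge by edge, with $O(\log s)$ moves per edge. A branch accepts if it names no child or the degree exceeds $D$. Each edge increases the degree, so at most $D$ edges are chosen along a whole computation path. □

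### Proof of Lemma 5

*Step 1: Conditions (b) and (c) become a count.* Take fresh concept names $\mathsf{Bit},E_0,E_1$. Obtain $\mathcal K_1$ from $\mathcal K$ by adding, for $b\in\{0,1\}$, $V\in\mathcal V$, and $v\in Y$,
$$(\mathsf{Bit}(a_b),u^2),\quad(E_b(a_b),u^2),\quad(\exists V^-\sqsubseteq\mathsf{Bit},u),\quad(\mathsf{Bit}\sqsubseteq\mathsf{Bit},v).$$
Add the test $(\mathsf{Bit}(\xi,z),\{1\})$ and two copies of the test $(E_0(\xi,z)\wedge E_1(\xi,z'),Y^*)$. Here $Y^*$ is the set of all products over $Y$, including $1$.

List all tests as $(q_i,L_i)$, with query variables renamed apart. Let $F(\mathcal I)$ be the number of pairs $(i,\pi)$ such that $\pi$ is a match of $q_i$ in $\mathcal I$ whose monomial $\mu$ satisfies $m\in\mu L_i$. We claim that $\mathcal K_1$ has a model with $F\le2$ iff $\mathcal K$ has a model satisfying (a)–(c).

Let $\mathcal I\models\mathcal K_1$ with $F(\mathcal I)\le2$. Both facts $\mathsf{Bit}(a_b^{\mathcal I},m)$ hold. If $a_0^{\mathcal I}=a_1^{\mathcal I}$, each of the three new tests contributes to $F$, because $u^4$ divides $m$. So (b) holds, and these two facts account for all of $F$. This gives (a). It also gives (c), since the premise of (c) implies $\mathsf{Bit}(e,m)$.

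Conversely, take a model satisfying (a)–(c), and interpret $\mathsf{Bit},E_0,E_1$ minimally. Then $F=2$.

*Step 2: One query adds up the counts.* Let $\alpha$ range over the $r$ atoms of all the $q_i$, and let $r_i$ be the number of atoms of $q_i$. For an atom $\alpha$ with predicate $P$, take a fresh predicate $P_\alpha$ of the same arity and a fresh provenance variable $t_\alpha$. Take also a fresh individual $o$ and fresh concept names $H_0,H$. Obtain $\mathcal K'$ from $\mathcal K_1$ by adding

- $(P\sqsubseteq P_\alpha,t_\alpha)$ for each $\alpha$;
- the *dummy* assertion $(P_\alpha(o),u^2)$ or $(P_\alpha(o,o),u^2)$ for each $\alpha$;
- $(H_0(o),u^2)$ and $(H_0\sqsubseteq H,L)$, where
$$L=\bigcup_i\Big(u^{2r_i}\prod_{\alpha\notin q_i}t_\alpha\Big)L_i .$$

Let $q$ be the conjunction of all atoms $\alpha$, each with its predicate replaced by $P_\alpha$, and an atom $H(\xi_0,z_0)$ with fresh variables. Put $m_*=u^{2r+2}\prod_\alpha t_\alpha$.

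Let $\mathcal I\models\mathcal K'$, and let $(i,\pi)$ be a pair counted by $F(\mathcal I)$, with monomial $\mu$. Match the atoms from $q_i$ according to $\pi$, multiplying the annotation of each $\alpha$ by $t_\alpha$. Match all other atoms $\alpha$ to their dummy assertions. Map $\xi_0$ to $o^{\mathcal I}$, and $z_0$ to
$$u^{2+2r_i}\,(m/\mu)\prod_{\alpha\notin q_i}t_\alpha.$$
This is an $m_*m$-match of $q$. The value of $z_0$ determines $i$, so different pairs give different matches. Hence $\mathcal I$ has at least $F(\mathcal I)$ such matches.

Conversely, let $\mathcal I\models\mathcal K_1$. Delete all facts that mention a provenance variable outside $Y$. The result is still a model, with the same $F$. Interpret the new predicates minimally to obtain a model of $\mathcal K'$.

Consider an $m_*m$-match of $q$ in this model. The value of $z_0$ comes from the $i$-th part of $L$, for some $i$. Outside $z_0$, the variable $t_\alpha$ occurs in the match exactly when the atom $\alpha$ uses a fact derived from $P$. It occurs once in $m_*m$. So the atoms from $q_i$ use derived facts, and all others use dummy assertions. Comparing the remaining factors shows that the match arises from a pair $(i,\pi)$ as above.

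This model therefore has exactly $F(\mathcal I)$ such matches. Together with Step 1, this proves the lemma. □

### Proof of Theorem 2

Point 2 trivially implies Point 1. Point 1 implies Point 3 by Lemma 4, since $s$ and $k$ are constant and $D=O(n+1)$. We show that Point 3 implies Point 2.

*Computations as trees of tables.* Let $M$ be a one-tape machine as in Point 3. Put $W=(n+2)^\kappa$ and $h=\kappa(n+1)$. Choose the constant $\kappa$ so that, on input $1^n$, the machine needs fewer than $W-2$ steps and cells, and fewer than $h$ universal moves. Write configurations as words of length $W$, with border marks, over an alphabet $\Gamma=\{0,\dots,|\Gamma|-1\}$.

We claim that $M$ accepts $1^n$ iff each word $e\in\{0,1\}^{\le h}$ can be given a $W\times W$ array over $\Gamma$ such that:

- the last row at the empty word is the initial configuration;
- the first row at $eb$ is the $b$-th successor of the last row at $e$ if that row is universal, and a copy of it otherwise;
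- each further row at $eb$ is a successor of the preceding row if that row is existential, and a copy of it otherwise;
- the last row at each word of length $h$ is an accepting halting configuration.

Indeed, a winning strategy supplies such arrays: every array below the root ends in a universal or halting configuration, and there are fewer than $h$ universal moves. Conversely, induction from the leaves shows that all configurations along the branches are winning.

Write row and column numbers with $\kappa$ digits in base $n+2$, and put $d=2\kappa+1$. An array becomes a table $f_e:\mathbb N^d\to\{0,1\}$, which tells whether a given row and column hold a given symbol.

As in the Cook–Levin theorem, the conditions above are expressed by clauses of bounded length. They require one symbol per cell, fix the borders and the initial row, exclude illegal $2\times3$ windows, and exclude non-accepting states from the last rows at depth $h$. The relations between the indices in these clauses are Presburger-definable from $n$. They only involve equality and successor on tuples of digits, the first and last tuples, and the positions of the input.

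Let $r$ bound the length of the clauses. Keep $r$ copies $f_e^1,\dots,f_e^r$ of each table, and let the $j$-th literal of a clause read copy $j$. Add binary clauses that force the copies to agree on all indices with entries at most $n+|\Gamma|$.

All clauses are then instances of finitely many *rules*, independent of $n$. A rule consists of a bit $b$, a set $J\subseteq\{1,\dots,r\}$, bits $\delta_j,b_j$ for $j\in J$, and a Presburger-definable set $Z$ of tuples $(n,t,(\vec\imath_j)_{j\in J})$. For each such tuple and each word $e$ of length $t$, it forbids
$$f^j_{e_j}(\vec\imath_j)=b_j\quad\text{for all }j\in J,$$
where $e_j=e$ if $\delta_j=0$, and $e_j=eb$ otherwise. Every tuple of $Z$ has $t<h$ and index entries at most $n+|\Gamma|$. Thus $n\in X$ iff some family of tables obeys all rules for $n$.

*The instance.* Let $\mathcal K$ consist of the following, for $b\in\{0,1\}$, $1\le j\le r$, and $1\le l\le d$:
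$$(\mathsf{Node}(a),u^2),\qquad(\mathsf{Val}_b(a_b),u^2),$$
$$(\mathsf{Node}\sqsubseteq\exists R_b,x),\qquad(\exists R_b^-\sqsubseteq\mathsf{Node},x),$$
$$(\mathsf{Node}\sqsubseteq C_j,u),\qquad(C_j\sqsubseteq C_j,y_{j,l}),\qquad(C_j\sqsubseteq\exists V_j,u).$$
A node at depth $t$ has the monomial $u^2x^{2t}$. For every $\vec\imath\in\mathbb N^d$, it needs a $V_j$-successor with monomial $u^4x^{2t}y_j^{\vec\imath}$, where $y_j^{\vec\imath}=\prod_l y_{j,l}^{i_l}$. Put $\mathcal V=\{V_1,\dots,V_r\}$.

*The tests.* For each rule, take the query
$$R_b(\xi_0,\xi_1,z)\wedge\bigwedge_{j\in J}\big(V_j(\xi_{\delta_j},\eta_j,z_j)\wedge\mathsf{Val}_{b_j}(\eta_j,z_j')\big).$$
Its intended matches have the monomials
$$\mu(t,(\vec\imath_j))=u^2x^{2t+1}\prod_{j\in J}u^6x^{2(t+\delta_j)}y_j^{\vec\imath_j}.$$
This map is affine in the exponents and injective.

Let $Y$ consist of the provenance variables above and a new variable $w$, and let $g$ be their product. Put $m(n)=g^{\gamma(n+1)}$. By the bounds on $Z$, we can choose a constant $\gamma\ge4$ such that, for every rule, $\mu(t,(\vec\imath_j))$ divides $m(n)$ whenever $(n,t,(\vec\imath_j))\in Z$. Complete the test with the set
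$$L=\{\,m(n)/\mu(t,(\vec\imath_j)):(n,t,(\vec\imath_j))\in Z\,\},$$
which has an automaton by (F3). In a member of $L$, the exponent of $w$ determines $n$. By injectivity,
$$m(n)\in\mu(t,(\vec\imath_j))\,L\iff(n,t,(\vec\imath_j))\in Z.\tag{2}$$

*Correctness.* Suppose that some tables obey the rules for $n$. Use zero tables below depth $h$. Take the infinite binary tree with root $a$, together with $a_0$ and $a_1$. Add the facts
$$R_b(e,eb,u^2x^{2|e|+1})\qquad\text{and}\qquad V_j\big(e,a_{f^j_e(\vec\imath)},u^4x^{2|e|}y_j^{\vec\imath}\big),$$
and interpret the concept names minimally. This is a model of $\mathcal K$ satisfying (b) and (c). Every match of a test query in it has the intended form, so (2) gives (a) at $m(n)$.

Conversely, take a model satisfying (a)–(c) at $m(n)$. Starting from $a$, follow $R_b$-witnesses to choose, for each word $e$, an element in $\mathsf{Node}$ with monomial $u^2x^{2|e|}$. These elements need not be distinct. For each $j$ and $\vec\imath$, choose a $V_j$-witness with monomial $u^4x^{2|e|}y_j^{\vec\imath}$. Put $f_e^j(\vec\imath)=1$ iff this witness is $a_1$.

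Suppose that a rule is violated. By (c), each witness involved is $a_0$ or $a_1$, and hence is $a_{b_j}$. So the test query has a match with monomial $\mu(t,(\vec\imath_j))$. By (2), this contradicts (a).

Lemma 5 now gives $n\in X$ iff $\mathcal K'\not\models(q,3\,m_*m(n))$. Take $m_0=m_*g^\gamma$ and $m_1=g^\gamma$. □

### Proof of Theorem 3

*Upper bounds.* To verify non-entailment, guess a monomial $m$ of $p$, compute its coefficient $k$, and apply Lemma 4. This takes alternating exponential time, which equals ExpSpace [Chandra et al., 1981].

In the expanded encoding, $D$ is at most the input size, so each path has polynomially many universal moves. A nondeterministic machine can explore both outcomes of all of them in exponential time. Hence non-entailment is in NExpTime.

*ExpSpace-hardness.* By padding, some ExpSpace-complete language $U\subseteq\{0,1\}^*$ is accepted in alternating time $O(2^{|\omega|})$ on inputs $\omega$. Let $X$ be the set of numbers with binary expansion $1\omega$ for some $\omega\in U$. Then $X$ satisfies Point 3 of Theorem 2.

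Point 2 supplies a fixed instance and query. Mapping $\omega$ to $3\,m_0m_1^n$, where $n$ has expansion $1\omega$, reduces $U$ to non-entailment in polynomial time. Finally, ExpSpace is closed under complement.

*coNExpTime-hardness.* We use the NExpTime-complete tiling problem (see Papadimitriou [1994]). Its input is a set $\Theta$ of tiles with horizontal and vertical compatibility relations, a tile $\theta_0$, and a number $\ell$ in unary. It asks for a tiling of the $2^\ell\times2^\ell$ grid with $\theta_0$ at the origin.

Write cells as words $\beta\in\{0,1\}^{2\ell}$. Use a Boolean function $f_j$ on cells for each $j\in\Theta\times\{1,2\}$. A tiling exists iff these functions can be chosen so that none of the following occurs:

1. $f_{\theta,1}(\beta)\ne f_{\theta,2}(\beta)$;
2. $f_{\theta,1}(\beta)=0$ for all $\theta$;
3. $f_{\theta,1}(\beta)=f_{\theta',2}(\beta')=1$, where $\beta'$ is the right or upper neighbour of $\beta$, and $\theta,\theta'$ are incompatible in that direction;
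4. $f_{\theta_0,1}$ is $0$ at the origin.

These are polynomially many constraints. Each forbids $f_j(\beta^j)=b_j$ for all $j$ in some set $J$, where $(\beta^j)_{j\in J}$ ranges over a relation $Z$. Each $Z$ is a union of at most $\ell$ relations that constrain the bit positions independently, with at most two options per position. For neighbours, split according to the position where the carry stops.

Let $\mathcal K$ contain $(\mathsf{Val}_b(a_b),u^2)$ for $b\in\{0,1\}$ and, for every $j$ and $1\le i\le2\ell$,
$$(C_{j,0}(a),u^2),\qquad(C_{j,2\ell}\sqsubseteq\exists V_j,u),$$
$$(C_{j,i-1}\sqsubseteq C_{j,i},y_{j,i}),\qquad(C_{j,i-1}\sqsubseteq C_{j,i},y_{j,i}^2).$$
For each cell $\beta$, the individual $a$ needs a $V_j$-successor with monomial $\mu_j(\beta)=u^3\prod_iy_{j,i}^{1+\beta_i}$. Let $\mathcal V$ consist of all $V_j$, and put $m=u^{10|\Theta|}\prod_{j,i}y_{j,i}^2$.

For each constraint, take the test with query
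$$\bigwedge_{j\in J}\big(V_j(\xi,\eta_j,z_j)\wedge\mathsf{Val}_{b_j}(\eta_j,z'_j)\big)$$
and set
$$L=\Big\{\,m\Big/\prod_{j\in J}u^2\mu_j(\beta^j):(\beta^j)_{j\in J}\in Z\,\Big\}.$$
By the form of $Z$, the set $L$ has an automaton of polynomial size that handles one bit position at a time. The product in the denominator determines the cells $\beta^j$.

Functions satisfying the constraints give a model with the facts $V_j(a,a_{f_j(\beta)},\mu_j(\beta))$ and minimally interpreted concept names. It satisfies (a)–(c). Conversely, in a model satisfying (a)–(c), choose a witness for each $j$ and $\beta$. It is $a_0$ or $a_1$ by (c), which defines $f_j(\beta)$. By (a), these functions satisfy the constraints.

By Lemma 5, a tiling exists iff $\mathcal K'\not\models(q,3\,m_*m)$. All monomials involved have polynomial degree, so the reduction is polynomial in the expanded encoding. □

## B Proofs for Section 4

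### Proof of Theorem 4

By Lemmas 1 and 2, the set is defined by the disjunction of the finitely many formulas that the procedure can output. Apply (F3). □

### Proof of Lemma 6

For a counter vector $c\in\mathbb N^d$, let $|c|$ be the sum of its entries, and put $\nu_c=u^{|c|+1}\prod_ix_i^{c_i}$. Call a pair $(n,c)$ *admissible* for a transition $\tau$ if

- $1\le|c|\le n$ and $c$ satisfies the guard of $\tau$;
- $|c|=n$, in case $\tau$ enters the final state;
- $c$ is the counter vector of the one-step path $\tau$, in case $\tau$ leaves the initial state.

Let $L_\tau$ be the set of all $b_n/\nu_c$ with $(n,c)$ admissible for $\tau$. It does not contain $1$, and (F3) gives an automaton for it. Comparing the exponents of $w$, and then those of the $x_i$, we obtain
$$b_n\in\nu_cL_\tau\iff(n,c)\text{ is admissible for }\tau.\tag{3}$$

*The instance.* Use a concept name $Q_\sigma$ for each state $\sigma$, and assert $(Q_{\mathrm{init}}(a),u^2)$. For each transition $\tau$ from $\sigma$ to $\sigma'$ that increments counter $i$, add
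$$(Q_\sigma\sqsubseteq\exists S_\tau,x_i),\qquad(\exists S_\tau^-\sqsubseteq Q_{\sigma'},u),\qquad(S_\tau\sqsubseteq R,L_\tau).$$
With $g=uwx_1\cdots x_d$, add
$$(S(a,a),u^2),\qquad(S\sqsubseteq S,g),\qquad(S\sqsubseteq R,g).$$
These derive $R(a,a,b_n)$ for every $n\ge1$. Finally, with $v$ ranging over the variables of $g$, add
$$(E(a),u^2),\qquad(E\sqsubseteq E,v),\qquad(Q_{\mathrm{fin}}\sqsubseteq\neg E,u).$$

*A tree model.* Let the elements of $\mathcal T$ be all paths from the initial state, ignoring guards, with $a$ as the empty path. Take the assertions and the facts $S_\tau(\rho,\rho\tau,\nu_c)$, where $c$ is the counter vector of $\rho\tau$, and form the closure. A path ending in $\sigma$ with counter vector $c$ lies in $Q_\sigma$ with monomial $u\nu_c$. So all existential restrictions have witnesses.

Only $a$ lies in $E$, and only paths ending in the final state lie in $Q_{\mathrm{fin}}$. Hence $\mathcal T$ is a model. So is each image of $\mathcal T$ that keeps these paths apart from $a$.

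By the third condition of admissibility, every $R$-fact leaving $a$ in $\mathcal T$ has a monomial $b_n$ with $n\ge1$. All other monomials therefore have coefficient zero. Moreover, $1\le\mathrm{coef}(b_n)\le2$. For the upper bound, map the paths ending in the final state to one element and all other paths to $a$.

*The case $n\notin X$.* Identify with $a$ all runs of length at most $n$ that do not end in the final state. The result is a model. Let $\rho$ be such a run, and suppose that $R(\rho,\rho\tau,b_n)$ holds in $\mathcal T$. By (3), $\rho\tau$ is a run of length at most $n$. If it ended in the final state, it would have length $n$, which is excluded. So $\rho\tau$ is also identified with $a$, and $\mathrm{coef}(b_n)=1$.

*The case $n\in X$.* Suppose that a model $\mathcal I$ has only one $b_n$-match. Then $R(a^{\mathcal I},e,b_n)$ implies $e=a^{\mathcal I}$. Follow an accepting run of length $n$. We show that $Q_\sigma(a^{\mathcal I},u\nu_c)$ holds whenever the run reaches $\sigma$ with counter vector $c$.

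This is true initially. For a step $\tau$ leading to $\sigma'$ and $c'$, there is an element $e$ with $S_\tau(a^{\mathcal I},e,\nu_{c'})$. By (3), $R(a^{\mathcal I},e,b_n)$ holds. So $e=a^{\mathcal I}$, and $Q_{\sigma'}(a^{\mathcal I},u\nu_{c'})$ follows.

At the end of the run, $Q_{\mathrm{fin}}(a^{\mathcal I},u\nu_c)$ clashes with $E(a^{\mathcal I},u^2\nu_c)$. Hence $\mathrm{coef}(b_n)=2$. □

### Proof of Theorem 5

*Points 1 and 2.* Halting of two-counter machines started with zero counters is undecidable [Minsky, 1967]. A guarded automaton with five counters simulates such a machine. It stores the two values as $c_1-c_2$ and $c_3-c_4$. It tests them with guards, on transitions that increment $c_5$.

So it is undecidable whether the set $X$ in Lemma 6 is non-empty. This holds iff the provenance has a coefficient two. It also holds iff the value of the provenance exceeds that of the geometric series $\sum_{n\ge1}b_n$, which is a computable rational number.

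*Point 3.* Take two counters, and first increment $c_2$. Then alternate between incrementing $c_1$ until $c_1=2c_2$ and incrementing $c_2$ until $c_2=2c_1$. The last step of any such phase may enter the final state. Accepting runs end at $(2,1),(2,4),(8,4),\dots$, so $X=\{3\cdot2^j:j\ge0\}$.

Suppose that the provenance is D-finite. Subtracting the rational series $\sum_{n\ge1}b_n$ shows that $\sum_{n\in X}b_n$ is D-finite too. Let $f_n$ be its coefficient of $w^n$. The differential equation in $w$ gives a recurrence
$$\sum_{i=0}^rP_i(n)f_{n+i}=0$$
for all large $n$, where the $P_i$ are polynomials over $\mathbb Q(u,x_1,x_2)$ and $P_r\ne0$. For large $n$ we have $P_r(n)\ne0$, so $r$ consecutive zeros force all later terms to vanish. This is impossible, because $X$ is infinite and has unbounded gaps.

Finally, the value of the provenance is
$$\frac1{60}+\frac14\sum_{j\ge0}\zeta^{2^j},\qquad\zeta=2^{-12}.$$
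Mahler [1929] proved that $\sum_{j\ge0}\zeta^{2^j}$ is transcendental for every algebraic $\zeta$ with $0<|\zeta|<1$. □
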